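\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Necessary and sufficient conditions for quadratic growth at singular controls of control-affine Caputo systems with state delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a free-endpoint Bolza problem for a control-affine Caputo equation of order $0<\alpha<1$, with a state delay $h$ and a compact control set. For singular controls with values in the interior of that set, we characterize strong local minimality with quadratic growth in an explicit weighted fractional energy. Bang--singular controls are also covered, under conditions on the strictness and position of their arcs. We assume smooth data, a H\"older history, a running cost of order $\beta=\alpha$ or $\beta\ge\min\{2\alpha,1\}$ and, for $\alpha\le1/2$, a one-sided H\"older condition on the control at finitely many instants.

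Besides a Legendre and a Jacobi condition, the characterization contains conditions located at the final time $T$ and at its echoes $T-kh$, when these lie on singular arcs. They include Goh's equality at the single instant $T$ and, for $k\ge1$ with $(k+1)\alpha\le1$, Hardy inequalities whose constants are quotients of gamma values. Their non-strict forms are necessary for a weak minimum. We also prove that weak and strong quadratic growth are equivalent. Examples are given at the end.
\end{abstract}

\begin{keyword}
Caputo derivative; state delay; singular control; sufficient optimality conditions; Goh condition; Hardy inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

Fractional differential equations describe processes that depend on their whole past, and the first order theory of their optimal control is well developed. The Pontryagin maximum principle is known for Caputo systems \cite{BB}, for weakly singular Volterra equations \cite{LY}, and for their delayed versions \cite{GAM}.

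The maximum principle only produces candidates. It says least on a singular arc, where the Hamiltonian does not depend on the control, and the purpose of higher order conditions is to decide whether such a candidate is a minimizer. For ordinary control-affine systems, Goh's transformation \cite{Goh} led to necessary and sufficient conditions with no gap between them. These are due mainly to Dmitruk \cite{D1,D2}; bang--singular extremals are studied in \cite{ABDL}.

For Caputo systems, Yusubov and E.~N.~Mahmudov obtained necessary conditions for singular controls \cite{YM1}, for quasi-singular controls \cite{YM2}, and for problems with a delay in the control \cite{YM3}. A state delay is considered by Gasimov and N.~I.~Mahmudov \cite{GM}, whose paper is our starting point, and in \cite{YMY}. The typical result is a pointwise inequality such as $\Delta_vH_y\,\Delta_vf\le0$, obtained from a spike variation. Such a result can reject a candidate but cannot confirm one. The sufficient conditions known to us, for instance those of \cite{PAT}, assume convexity.

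This paper gives conditions that are both necessary and sufficient for quadratic growth. We treat the control-affine case of the problem of \cite{GM}, for every $\alpha\in(0,1)$, under assumptions (C1)--(C4) of Section~\ref{sec:main}. The reference control may be singular, with interior values, on the whole interval. It may also have strict bang arcs, placed as in Definition~\ref{def:bs}. Growth is measured by the energy $\gamma$ of \eqref{gamma}. There are two main results.

Theorem~\ref{thm:nec} gives necessary conditions located at the instants $T-kh$ that lie on singular arcs. They arise because the adjoint function has a singularity at $T$, which the delay copies to $T-h,T-2h,\dots$, each time weaker by $\alpha$. Goh's equality need not hold inside a singular arc, but it must hold at $T$. For $\alpha\le1/2$ a Hardy inequality appears at $T-h$, and a further one appears at each of the thresholds $\alpha=1/3,1/4,\dots$.

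Theorem~\ref{thm:main} shows that the list is complete. The strict forms of these conditions, with a Legendre and a Jacobi condition, are equivalent to quadratic growth among all controls whose trajectories are uniformly close to the reference trajectory. They are also equivalent to quadratic growth among uniformly close controls. For ordinary systems with several controls these two properties differ, and the first involves the third variation \cite{D1}.

We use the increment method, with a remainder of size $O(\gamma^{1+\kappa})$ for all admissible controls. Several tools are borrowed. The scheme of Legendre forms and conjugate points goes back to Hestenes \cite{H}, and its use for singular controls to Dmitruk \cite{D2}. Attaching a Mellin symbol to a singular point is Kondrat'ev's method \cite{K}. The positivity of our energy is related to Alikhanov's inequality \cite{A}, and gamma quotients occur as sharp Hardy constants in \cite{He}.

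\section{Preliminaries}

Fix $0<\alpha<1$, $h>0$ and $T>0$. We write $a\cdot b=\sum a_jb_j$, also for complex vectors, and $\widehat G(\omega)=\int G(\tau)e^{-i\omega\tau}d\tau$. The space $H^\sigma$ is the Sobolev space on $\R$, and $C^\mu$ consists of the bounded $\mu$-H\"older functions. The sign $\simeq$ means a two-sided bound with positive constants.

\begin{definition}
For a function $g$ on $(0,\infty)$ with bounded support, put
\[
(Ig)(s)=\frac1{\Gamma(\alpha)}\int_0^s(s-\sigma)^{\alpha-1}g(\sigma)\,d\sigma,\qquad
(Wg)(s)=\frac1{\Gamma(\alpha)}\int_s^\infty(\sigma-s)^{\alpha-1}g(\sigma)\,d\sigma .
\]
For bounded $g$, the Caputo equation ${}^cD^\alpha_{0+}y=g$ means $y=y(0)+Ig$.
\end{definition}

The operators $I$ and $W$ are adjoint to each other. In the backward time $s=T-t$, the operator $I$ becomes $W$ and the delay becomes the shift $(Sg)(s)=g(s+h)$.

\begin{lemma}[standard; see \cite{LM,SKM,Tay}]\label{lem:sob}
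\begin{enumerate}
\item[(a)] Multiplication by $m\in C^\mu$, $\mu>\alpha/2$, is bounded on $H^{\pm\alpha/2}$, with norm at most $C\|m\|_{C^\mu}$. Indicators of intervals are multipliers with uniformly bounded norms.
\item[(b)] The spaces $H^{\pm\alpha/2}$ are locally invariant under smooth changes of variable. The embeddings $H^{\alpha/2}\subset L^2$ and $H^{1+\alpha/2}\subset C^\alpha$ are locally compact.
\item[(c)] An element of $H^{-\alpha/2}$ supported in a closed interval is a limit of test functions supported in its interior. It vanishes if the interval is a point.
\item[(d)] On a bounded interval, $I$ and $W$ map $L^\infty$ boundedly into $C^\alpha$. The Fourier multiplier of $W$ is $(-i\omega)^{-\alpha}$, and locally $W$ is a pseudodifferential operator of order $-\alpha$. Thus, for $g$ supported in a fixed bounded interval, $\|g\|_{H^{-\alpha/2}}$ bounds $Wg$ in $H^{\alpha/2}_{\rm loc}$, all derivatives of $Wg$ away from the support of $g$, and, for smooth $\chi$, the commutator $W(\chi g)-\chi Wg$ in $H^{1+\alpha/2}_{\rm loc}$.
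\end{enumerate}
\end{lemma}

\begin{definition}
For $c\in\R$ put $g^{[c]}(\tau)=s^cg(s)$, where $s=e^{-\tau}$. For $g$ defined on $(0,h)$ and extended by zero, let
\[
\|g\|_{X_c^-}=\|g^{[c]}\|_{H^{-\alpha/2}},\qquad \|g\|_{X_c^0}=\|g^{[c]}\|_{L^2},
\]
\[
\|g\|_{X_b^+}=\|g^{[b]}\|_{H^{\alpha/2}}\quad(b>0),\qquad
\|g\|_{X_b^+}=|g(0)|+\big\|\big((g-g(0))1_{(0,h)}\big)^{[b]}\big\|_{H^{\alpha/2}}\quad(b<0).
\]
The space $X_b^+$ is used only for $b\ne0$. Let $\M$ be the algebra of functions on $(0,h)$ that belong to $C^\alpha$ as functions of $\tau$.
\end{definition}

Note that $X^0_{1/2}=L^2(0,h)$ and $X_c^0\subset X_c^-$.

\begin{lemma}\label{lem:X}
Let $\nu>0$.
\begin{enumerate}
\item[(a)] A function in $C^\alpha[0,h]$ is a constant plus an element of $s^\alpha\M$. Every $m\in\M$ is a multiplier of $X_c^-$, and $m^{[\nu]}\in H^{\alpha/2}$.
\item[(b)] Each of the three scales of spaces increases with its index. If $g$ vanishes for $s>\delta$, then $\|g\|_{X^-_{c+\nu}}\le C\delta^\nu\|g\|_{X_c^-}$.
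\item[(c)] If $c>\max\{b,0\}$, the embedding $X_b^+\subset X_c^0$ is compact, and for each $\lambda>0$ we have $\|g\|_{X_c^0}\le\lambda\|g\|_{X_b^+}+C_\lambda\|g\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim of (a), estimate $(g(s)-g(0))/s^\alpha$ on dyadic intervals. The rest of (a) follows from Lemma~\ref{lem:sob}(a). For (b), multiply by $\min\{s,\delta\}^\nu$, whose norm in $\M$ is $O(\delta^\nu)$, and note that constants belong to $X_b^+$ for $b>0$. In (c), the interval $(0,\delta)$ contributes at most a positive power of $\delta$ times $C\|g\|_{X_b^+}$. On $(\delta,h)$ the norm of $X^0_c$ is equivalent to that of $L^2$, and Lemma~\ref{lem:sob}(b) applies.
\end{proof}

\begin{lemma}\label{lem:packet}
Let $\mathsf F(\omega;\cdot)$ be a Hermitian form that is continuous in $\omega\neq0$, is $O(1+|\omega|^{-1})$, and satisfies $\mathsf F(-\omega;\bar\xi)=\mathsf F(\omega;\xi)$. If $\int\mathsf F(\omega;\widehat V(\omega))\,d\omega\ge0$ for all real vector-valued test functions $V$ of zero mean, then $\mathsf F\ge0$.
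\end{lemma}

\begin{proof}
Take $V=l^{-1/2}\frac d{d\tau}\big(\chi(\tau/l)\Re(\xi e^{i\omega_0\tau})\big)$ with a nonzero test function $\chi$ and $\omega_0\ne0$. As $l\to\infty$, the integral tends to a positive multiple of $\mathsf F(\omega_0;\xi)$.
\end{proof}

\section{Representation formula}

In the variable $\tau$, the operator $W$ is a convolution. Put
\[
m_b(\omega)=\frac{\Gamma(b+i\omega)}{\Gamma(b+\alpha+i\omega)},\qquad
\gamma_e(g)=\int_0^\infty s^{e-1}\,g\cdot Wg\,ds .
\]

\begin{lemma}\label{lem:rep}
Let $g$ be bounded on $(0,h)$, let $b>-\alpha$, and put $G=g^{[b+\alpha]}$ and $\zeta=Wg(0)$.
\begin{enumerate}
\item[(a)] The function $m_b\widehat G$ is the Fourier transform of $(Wg)^{[b]}$ if $b>0$, and of $(Wg-\zeta)^{[b]}$ if $b<0$. In both cases
\begin{equation}\label{Wbound}
\|Wg\|_{X_b^+}\le C\|g\|_{X^-_{b+\alpha}} .
\end{equation}
\item[(b)] If $b=0$, then $(Wg)^{[0]}$ is the sum of $\Gamma(\alpha)^{-1}\int_{-\infty}^\tau G$ and the function with Fourier transform $\big(m_0-\frac1{i\omega\Gamma(\alpha)}\big)\widehat G$. For a real symmetric matrix $M$,
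\begin{equation}\label{level0}
\int_0^hs^{\alpha-1}g\cdot MWg\,ds=\frac{\Gamma(\alpha)}2\,\zeta\cdot M\zeta+\frac1{2\pi}\int\Re m_0\;\overline{\widehat G}\cdot M\widehat G\,d\omega .
\end{equation}
\item[(c)] We have
\[
\gamma_\alpha(g)\simeq\|g\|^2_{X^-_\alpha}+|\zeta|^2,\qquad
\gamma_e(g)\simeq\|g\|^2_{X^-_{(e+\alpha)/2}}\ \ (\alpha<e\le1),\qquad
\gamma_1(g)\simeq\|g\|^2_{H^{-\alpha/2}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A change of variable shows that $(Wg)^{[b]}$ is the convolution of $G$ with
\[
1_{\tau>0}\,e^{-b\tau}\frac{(1-e^{-\tau})^{\alpha-1}}{\Gamma(\alpha)}=1_{\tau>0}\sum_{j\ge0}c_je^{-(j+b)\tau},\qquad c_j>0,\quad c_0=\frac1{\Gamma(\alpha)} .
\]
The beta integral and analytic continuation give $m_b(\omega)=\sum_jc_j/(j+b+i\omega)$. For $b<0$, subtracting $\zeta$ replaces the term $j=0$ by $-c_0e^{-b\tau}1_{\tau<0}$, whose transform is again $c_0/(b+i\omega)$. For $b=0$, that term gives the primitive of $G$, and $\int G=\Gamma(\alpha)\zeta$. This proves the representations and \eqref{level0}.

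Stirling's formula gives $m_b(\omega)\sim(i\omega)^{-\alpha}$ at infinity, which yields \eqref{Wbound}. For $b<0$ the value $\zeta$ is controlled because $Wg-\zeta=-\zeta$ on $(h,\infty)$.

For $b\ge0$ the series shows that $\Re m_b$ extends to a positive continuous function on $\R$. Hence $\Re m_b\simeq(1+|\omega|)^{-\alpha}$. Plancherel's theorem with $b=(e-\alpha)/2$ gives the first two equivalences in (c). The last follows from
\[
\gamma_1(g)=\frac{\cos(\pi\alpha/2)}{2\pi}\int|\omega|^{-\alpha}|\widehat g|^2d\omega
\]
and Lemma~\ref{lem:sob}(d).
\end{proof}

Let $N$ be the largest integer with $Nh<T$. For $g$ on $(0,T)$, extended by zero, we call $g_k(s)=g(kh+s)$, $0<s<h$, the \emph{$k$th level} of $g$. Put
\[
e_k=\min\{(k+1)\alpha,1\},\qquad a_k=\frac{e_k+\alpha}2,\qquad b_k=\frac{e_k-\alpha}2,\qquad a_*=\frac{1+\alpha}2,\qquad b_*=\frac{1-\alpha}2 .
\]
Then $b_0=0$, and
\begin{equation}\label{steps}
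0\le b_{k+1}-b_k\le\frac\alpha2,\qquad b_{k+1}-b_k=\frac\alpha2\iff(k+2)\alpha\le1 .
\end{equation}
Define the weight $\rho(kh+s)=s^{e_k-1}$, $0<s<h$, and the \emph{energy}
\begin{equation}\label{gamma}
\gamma(v)=\sum_{k=0}^N\gamma_{e_k}(v_k).
\end{equation}

From now on $\eps>0$ is a small number, subject to finitely many upper bounds that depend only on $\alpha$. We set $b'_{-1}=b'_0=-\eps$ and $b'_k=b_k$ for $k\ge1$.

\begin{lemma}\label{lem:pair}
If $m$ is a constant plus an element of $s^\nu\M$, $\nu>0$, then
\[
\Big|\int_0^hs^{e_k-1}\,v_k\cdot m\,d\;ds\Big|\le C\gamma(v)^{1/2}\|d\|_{X^+_{b'_k}} .
\]
\end{lemma}

\begin{proof}
The integral equals $\int v_k^{[a_k]}\cdot(md)^{[b_k]}d\tau$, which settles the case $k\ge1$. For $k=0$, the function $(md-m(0)d(0))1_{(0,h)}$ belongs to $H^{\alpha/2}$ in the variable $\tau$, with norm at most $C\|d\|_{X^+_{-\eps}}$. The constant $m(0)d(0)$ is paired with $\Gamma(\alpha)Wv_0(0)$. Now use Lemma~\ref{lem:rep}(c).
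\end{proof}

Next we split $W$ into a near and a far part:
\begin{equation}\label{split}
(Wg)_k=Wg_k+F_kg,\qquad (F_kg)(s)=\frac1{\Gamma(\alpha)}\int_{(k+1)h}^\infty(\sigma-kh-s)^{\alpha-1}g(\sigma)\,d\sigma .
\end{equation}
By Lemmas~\ref{lem:sob}(d) and \ref{lem:rep}(c), the sum $\sum_{j>k}\|g_j\|_{X^-_{a_*}}$ bounds $F_kg$ in $H^{\alpha/2}(0,h)$ and in $C^1[0,h/2]$. Therefore
\begin{equation}\label{far}
\|F_kg\|_{X_b^+}\le C\sum_{j>k}\|g_j\|_{X^-_{a_*}}\qquad(b>-\alpha).
\end{equation}
A bold letter denotes a function together with its shift: $\mathbf d=(d,Sd)$.

\begin{lemma}\label{lem:lin}
Let $c_0,\dots,c_N\in(0,a_*]\setminus\{\alpha\}$ satisfy $c_{k+1}<c_k+\alpha$. Let $g$ and the matrix function $A$ be bounded on $(0,T)$. Then the solution of $d=W(g+A\mathbf d)$ satisfies
\[
\sum_k\|d_k\|_{X^+_{c_k-\alpha}}\le C\sum_k\|g_k\|_{X^-_{c_k}},
\]
where $C$ depends on $A$ only through $\|A\|_\infty$.
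\end{lemma}

\begin{proof}
Call the two sums $D$ and $G$. The operators $W$ and $S$ commute, and $\|W^j\|\le T^{j\alpha}/\Gamma(j\alpha+1)$ in $L^2(0,T)$ and in $L^\infty(0,T)$. Hence the Neumann series converges and $\|d\|_{L^2}\le C\|Wg\|_{L^2}\le CG$. Also $d\in C^\alpha$, so $D$ is finite. By \eqref{Wbound}, \eqref{split}, \eqref{far} and Lemma~\ref{lem:X}(c),
\[
D\le CG+C\sum_k\big(\|d_k\|_{X^0_{c_k}}+\|d_{k+1}\|_{X^0_{c_k}}\big)\le CG+\tfrac12D+C\|d\|_{L^2}.\qedhere
\]
\end{proof}

\section{Statement of main result}\label{sec:main}

\subsection*{Problem.}

Minimize
\begin{equation}\label{cost}
J(u)=\Phi(y(T))+\frac1{\Gamma(\beta)}\int_0^T(T-t)^{\beta-1}f_0(t,y(t),y(t-h),u(t))\,dt
\end{equation}
over the \emph{admissible} controls, that is, the measurable $u:[0,T]\to U\subset\R^r$. The state $y(t)\in\R^n$ solves
\begin{equation}\label{state}
{}^cD^\alpha_{0+}y(t)=f(t,y(t),y(t-h),u(t)),\qquad y=\varphi\ \text{ on }[-h,0].
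\end{equation}
We fix an admissible process $(\bar u,\bar y)$ and assume the following throughout.

\begin{itemize}
\item[(C1)] The functions $f$ and $f_0$ are affine in $u$, with coefficients of class $C^3$ in $(t,y,y_h)$. Also $\Phi\in C^3$, and $|f|\le C(1+|y|+|y_h|)$ for $u\in U$.
\item[(C2)] The set $U$ is compact, and $\varphi\in C^\alpha[-h,0]$.
\item[(C3)] Either $\beta=\alpha$ or $\beta\ge\min\{2\alpha,1\}$.
\item[(C4)] For each $k<N$ with $(k+2)\alpha\le1$, the function $\bar u(T-kh-s)$ is a constant plus $O(s^\alpha)$ as $s\downarrow0$.
\end{itemize}

Condition (C3) admits both $\beta=\alpha$ and $\beta=1$, and (C4) is empty for $\alpha>1/2$. By (C1), (C2) and Gronwall's inequality, the admissible trajectories form a bounded subset of $C^\alpha[-h,T]$.

From here until the examples, \emph{all functions of time are written in the variable $s=T-t$}. Thus $s=0$ is the final time, and its \emph{echoes} are the points $s=kh$.

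\begin{definition}
For $\mathbf y=(y,y_h)$ let
\[
L(s,\mathbf y,u)=p(s)\cdot f(T-s,\mathbf y,u)+\frac{s^{\beta-1}}{\Gamma(\beta)}f_0(T-s,\mathbf y,u).
\]
The \emph{conjugate problem} is the linear Volterra equation for $p\in L^1(0,T)$
\begin{equation}\label{adj}
p=\frac{s^{\alpha-1}}{\Gamma(\alpha)}\nabla\Phi+I\big(L_y+S^*L_{y_h}\big),\qquad (S^*g)(s)=1_{s>h}\,g(s-h).
\end{equation}
All derivatives are evaluated along $(\bar u,\bar y)$.
\end{definition}

In the notation of \cite{GM}, $p=-s^{\alpha-1}\Psi/\Gamma(\alpha)$ and $L=-s^{\alpha-1}H/\Gamma(\alpha)$. Put $A=f_{\mathbf y}$ and $B=f_u$. For bounded $v$, let $z=z[v]$ solve $z=W(Bv+A\mathbf z)$. The first and second variations are
\[
\ell(v)=\int_0^TL_u\cdot v\,ds,\qquad \Omega(v)=\mathcal B(v,z[v]),
\]
where
\[
\mathcal B(v,w)=\tfrac12\Phi''[w(0),w(0)]+\int_0^T\Big(v\cdot L_{u\mathbf y}\mathbf w+\tfrac12L_{\mathbf{yy}}[\mathbf w,\mathbf w]\Big)ds .
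\]
The functions $B$, $f_{u\mathbf y}$ and $f_{u\mathbf{yy}}$ do not involve $\bar u$, so they belong to $C^\alpha$. The same holds for these derivatives of $f_0$. If the last level is shorter than $h$, H\"older coefficients are continued to $(0,h)$ as H\"older functions.

\begin{lemma}\label{lem:adj}
Let $D$ be one of $p$, $L_{u\mathbf y}$, $L_{u\mathbf{yy}}$, and let $k\le N$. Then $s^{1-e_k}D_k$ is a constant plus an element of $s^{\nu_k}\M$. Here $\nu_k=e_{k+1}-e_k$ if $e_k<1$; otherwise $\nu_k>0$ depends only on $\alpha$. If $(k+1)\alpha>1$, then $p$ is continuous at $kh$.
\end{lemma}

\begin{proof}
The factor $s^{\beta-1}$ has the stated property by (C3). By Lemma~\ref{lem:X}(a), it is enough to treat $p$. We use the following fact: if $g=O(s^{e-1})$ with $e>0$, then $Ig\in s^{e+\alpha-1}\M$. By scaling, this reduces to a H\"older bound on $[1,2]$, which follows by splitting $g$ at $1/2$.

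Iterating \eqref{adj} gives $p_0=O(s^{\alpha-1})$. Hence $p_0-s^{\alpha-1}\nabla\Phi/\Gamma(\alpha)\in s^{2\alpha-1}\M$.

For $k\ge1$ we argue by induction. We have
\[
p_k=I(L_y)_k+I(L_{y_h})_{k-1}+\phi,
\]
where $\phi$ is the contribution of $(0,kh)$. The integrand of \eqref{adj} is integrable on that interval and bounded near its right end, so $\phi\in C^\alpha[0,h]$. Since $(L_{y_h})_{k-1}=O(s^{e_{k-1}-1})$, iteration gives $p_k=O(s^{e_k-1})$. Therefore $I(L_y)_k\in s^{e_k+\alpha-1}\M$.

If $(k+1)\alpha\le1$, the induction hypothesis and (C4) show that $(L_{y_h})_{k-1}$ is a constant multiple of $s^{k\alpha-1}$ plus $O(s^{(k+1)\alpha-1})$. Its image under $I$ is a multiple of $s^{e_k-1}$ plus an element of $s^{e_k+\alpha-1}\M$. If $(k+1)\alpha>1$, that image belongs to $s^{e_{k-1}+\alpha-1}\M$, and the exponent is positive. Both cases give the assertions.
\end{proof}

We can therefore define the constant matrices
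\[
\mathsf B_k=B(kh),\qquad \mathsf P_k=\lim_{s\downarrow0}s^{1-e_k}L_{uy}(kh+s),\qquad \mathsf Q_k=\lim_{s\downarrow0}s^{1-e_k}L_{uy_h}(kh+s),
\]
and, for $0<kh\le T$, the matrices $\mathsf P_k^-=L_{uy}(kh-0)$ and $\mathsf Q_k^-=L_{uy_h}(kh-0)$. For $k<N$ with $(k+2)\alpha\le1$ we also put
\[
\mathsf R_k=\lim_{s\downarrow0}s^{1-e_k}L_{y_hy_h}(kh+s),\qquad \mathsf A_k=\lim_{s\downarrow0}f_{y_h}(kh+s).
\]
By (C4), these last two limits are attained with error $O(s^\alpha)$.

For an admissible $u$ write $v=u-\bar u$ and $x=y-\bar y$. We use the norms
\[
|w|_\rho^2=|w(0)|^2+\int_0^T\rho\,|\mathbf w|^2ds,\qquad \|w\|_*=\sum_k\|w_k\|_{X^+_{b'_{k-1}}} .
\]

\begin{lemma}\label{lem:traj}
For $w=z[v]$ with $v$ bounded, and for $w=x$ with $u$ admissible,
\begin{equation}\label{traj}
|w|_\rho+\|w_0\|_{X^+_\eps}+\sum_{k\ge1}\|w_k\|_{X^+_{b_k}}\le C\gamma(v)^{1/2}.
\end{equation}
For arbitrary $w,w'\in C^\alpha$ vanishing for $s\ge T$,
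\begin{equation}\label{cont}
|\mathcal B(v,w)-\mathcal B(v,w')|\le C\big(\gamma(v)^{1/2}+|w|_\rho+|w'|_\rho\big)\|w-w'\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Since $f$ is affine in $u$, we have $x=W(Bv+\tilde A\mathbf x)$ with $\tilde A$ bounded uniformly in $u$. So both functions are covered by Lemma~\ref{lem:lin}, with $c_0=\alpha+\eps$ and $c_k=a_k$ for $k\ge1$. This bounds the $X^+$ norms in \eqref{traj}. It also bounds $\int\rho|\mathbf w|^2$, because $e_k/2=b_k+\alpha/2\ge b_{k+1}$.

To bound $w(0)$, use \eqref{split}. The near part containing $Bv$ is estimated by Lemma~\ref{lem:pair} with $d$ constant. The other near part is estimated by \eqref{Wbound} with $b=-\eps$, and the far part by \eqref{far}.

Finally, \eqref{cont} follows from Lemmas~\ref{lem:pair} and \ref{lem:adj}, the Cauchy--Schwarz inequality, and $|w|_\rho\le C\|w\|_*$.
\end{proof}

The next lemma is where the boundedness of $U$ yields a gain.

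\begin{lemma}\label{lem:prod}
Let $u$ be admissible and let $\eta=\gamma(v)^{1/2}$ be small. Put $c=e_k/2$. Let $w$ be a component of $v_k$, and let $\phi$ be a component of $x_k$ or $x_{k+1}$. Then, for some $\kappa>0$ independent of $u$,
\[
\|\phi\|_\infty\le C\eta^\kappa,\qquad \|w\phi\|_{X^-_{c-\eps}}+\|\phi^2\|_{X^0_{c-\eps}}\le C\eta^{1+\kappa}.
\]
\end{lemma}

\begin{proof}
We know that $\|w\|_\infty+\|\phi\|_{C^\alpha}\le C$ and $\|w\|_{X^-_{c+\alpha/2}}+\|\phi\|_{X_c^+}\le C\eta$. Since $c\le1/2$, we have $\|\phi\|_{L^2}\le C\eta$. The H\"older bound then gives $\|\phi\|_\infty\le C\eta^{2\alpha/(2\alpha+1)}$.

Put $s_1=\eta^{1/(c+\alpha)}$ and $s_2=\eta^{1/(c+3\alpha/4)}<s_1$. At some point of $(s_1/2,s_1)$ we have $|\phi|\le C\eta s_1^{-c}=Cs_1^\alpha$. By the H\"older bound, an estimate of the same form holds on all of $(0,s_1)$. Hence
\begin{equation}\label{inner}
\|\phi1_{(0,s_2)}\|_{X^0_{c-\eps}}\le C\eta\,s_2^{-\eps}(s_2/s_1)^c,\qquad \|\phi\|_{X^0_{c-\eps}}\le C\eta\,s_2^{-\eps}.
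\end{equation}
The first inequality controls $w\phi$ on $(0,s_2)$. The second, with the bound on $\|\phi\|_\infty$, controls $\phi^2$.

On $(s_2,h)$ consider $G=(s_2/s)^\eps w\,1_{s>s_2}$ as a function of $\tau$. Then $\|G\|_\infty\le C$, and Lemma~\ref{lem:sob}(a) gives
\[
\|G\|_{H^{-\alpha/2}}\le C\eta\,s_2^{-c-\alpha/2}=Cs_2^{\alpha/4}.
\]
Split $\phi^{[c]}$ at a frequency $\Lambda\ge1$. The high part has $L^2$ norm at most $C\Lambda^{-\alpha/2}\eta$. The low part has $C^1$ norm at most $C\Lambda^{3/2}\eta$. With $\Lambda=s_2^{-\alpha/8}$ we obtain
\begin{equation}\label{outer}
\|w\phi1_{(s_2,h)}\|_{X^-_{c-\eps}}=s_2^{-\eps}\|G\phi^{[c]}\|_{H^{-\alpha/2}}\le C\eta\,s_2^{\alpha^2/16-\eps}.
\end{equation}
Both $s_2$ and $s_2/s_1$ are positive powers of $\eta$. For small $\eps$, \eqref{inner} and \eqref{outer} prove the lemma.
\end{proof}

\begin{lemma}\label{lem:incr}
There are $C,\kappa>0$ such that every admissible $u=\bar u+v$ satisfies
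\[
|J(u)-J(\bar u)-\ell(v)-\Omega(v)|\le C\gamma(v)^{1+\kappa/2}.
\]
\end{lemma}

\begin{proof}
The left side is bounded, so we may assume that $\eta=\gamma(v)^{1/2}$ is small. Let $\Delta f$ be the full increment of $f$, so that $x=W\Delta f$. Multiplying \eqref{adj} by $\Delta f$ and integrating gives
\[
\nabla\Phi\cdot x(0)=\int_0^T(p\cdot\Delta f-L_{\mathbf y}\cdot\mathbf x)\,ds .
\]
Taylor's formula now yields
\begin{equation}\label{incr}
J(u)-J(\bar u)=\ell(v)+\mathcal B(v,x)+\frac12\int_0^TL_{u\mathbf{yy}}[v,\mathbf x,\mathbf x]\,ds+O\big(\|x\|_\infty|x|_\rho^2\big).
\end{equation}
On level $k$, the displayed integral is a sum of terms $\int m\,(w\phi)^{[c]}\psi^{[c]}d\tau$. Here $m\in\M$, the symbols $c,w,\phi$ are as in Lemma~\ref{lem:prod}, and $\psi$ is also a component of $x_k$ or $x_{k+1}$. By Lemmas~\ref{lem:traj} and \ref{lem:prod}, the last two terms of \eqref{incr} are $O(\eta^{2+\kappa})$.

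The difference $d=x-z$ solves $d=W(q+A\mathbf d)$ with $q=f_{u\mathbf y}[v,\mathbf x]+O(|\mathbf x|^2)$. Apply Lemma~\ref{lem:lin} with $c_k=\alpha+b'_{k-1}$. By \eqref{steps} we have $c_k\ge e_k/2-\eps$, so Lemma~\ref{lem:prod} gives $\|d\|_*\le C\eta^{1+\kappa}$. By \eqref{cont}, $\mathcal B(v,x)-\Omega(v)=O(\eta^{2+\kappa})$.
\end{proof}

We turn to the form $\Omega$. Let $\V$ be the Hilbert space obtained by completing the bounded functions in the norm $\gamma^{1/2}$. By Lemma~\ref{lem:rep}(c), its elements are tuples $(\zeta,V_0,\dots,V_N)$ with $\zeta\in\R^r$ and $V_k\in H^{-\alpha/2}$. For a bounded $v$ these are $\zeta=Wv_0(0)$ and $V_k=v_k^{[a_k]}$. As $l\to\infty$, the functions given by
\begin{equation}\label{layer}
V_0=\Gamma(\alpha)\,l^{-1}\zeta\,1_{[l,2l]},\qquad V_k=0\quad(k\ge1)
\end{equation}
converge to $(\zeta,0)$. Thus $\zeta$ is an independent variable, as in Goh's transformation.

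For closed $F\subset[0,T]$, let $F_\delta$ be its closed $\delta$-neighbourhood in $[0,T]$. Let $\V_F$ be the intersection, over $\delta>0$, of the closures of the bounded functions supported in $F_\delta$. By Lemma~\ref{lem:sob}(c) and \eqref{layer}, $\V_{\{0\}}=\R^r\times\{0\}$. For the same reasons, if $F$ is a finite union of closed intervals and $0$ is not an isolated point of $F$, then the bounded functions supported in $F$ are dense in $\V_F$.

A quadratic form is \emph{bounded} if it is $O(\gamma)$. It is \emph{compact} if, in addition, it tends to zero along weakly null sequences of $\V$. Define
\[
\Pi(v)=\int_0^Tv\cdot(L_{uy}+L_{uy_h}S)W(Bv)\,ds
\]
and the following forms, omitting those that involve a level beyond $N$:
\begin{align*}
\Theta_k^0&=\int_0^hs^{e_k-1}v_k\cdot\mathsf P_k\mathsf B_kWv_k\,ds,\qquad
\Theta_k^1=\int_0^hs^{e_k-1}v_k\cdot\mathsf Q_k\mathsf B_{k+1}Wv_{k+1}\,ds,\\
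\Theta_k^2&=\int_0^hs^{e_k-1}v_k\cdot\mathsf Q_k\mathsf A_{k+1}\mathsf B_{k+2}W^2v_{k+2}\,ds\qquad\text{for }(k+3)\alpha\le1,\\
\Theta_k^3&=\frac12\int_0^hs^{e_k-1}\,\mathsf B_{k+1}Wv_{k+1}\cdot\mathsf R_k\mathsf B_{k+1}Wv_{k+1}\,ds\qquad\text{for }(k+2)\alpha\le1 .
\end{align*}
We call $\Theta_0^0$, $\Theta_0^2$ and the forms $\Theta_k^1$ with $e_k<1$ \emph{exceptional}.

\begin{lemma}\label{lem:str}
\begin{enumerate}
\item[(a)] The form $\Omega-\Pi-\sum_k(\Theta_k^2+\Theta_k^3)$ is compact.
\item[(b)] The part $\Pi'$ of $\Pi$ that comes from the far terms in \eqref{split} is bounded, and
\[
\Big|\Pi-\Pi'-\sum_k(\Theta_k^0+\Theta_k^1)\Big|\le C\gamma(v)^{1/2}\sum_j\|v_j\|_{X^-_{a_j+\eps}} .
\]
\item[(c)] The form $\Omega$ minus the sum of the exceptional forms is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{traj}, the term containing $\Phi''$ is compact. Also, $v\mapsto z_k$ is compact into $X^0_c$ for $c>\max\{b_k,\eps\}$. For $k\ge1$,
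\[
z_k-\mathsf B_kWv_k=W\big((B_k-\mathsf B_k)v_k+(A\mathbf z)_k\big)+F_k(Bv+A\mathbf z).
\]
The argument of $W$ is bounded in $X^-_{b_k+\alpha-2\eps}$, so the right side is bounded in $X^+_{b_k-2\eps}$. Therefore
\begin{equation}\label{lead}
v\mapsto z_k-\mathsf B_kWv_k\quad\text{is compact into }X^0_{b_k-\eps}.
\end{equation}

On level $k$, the integral of $L_{\mathbf{yy}}[\mathbf z,\mathbf z]$ is a bounded form of $z_k,z_{k+1}\in X^0_{e_k/2}$. The map to $z_k$ is compact. By \eqref{steps}, so is the map to $z_{k+1}$, unless $(k+2)\alpha\le1$. In that case we replace $L_{y_hy_h}$ by $s^{e_k-1}\mathsf R_k$ and use \eqref{lead}. This gives $\Theta_k^3$ with a compact error.

It remains to treat $\int v\cdot(L_{uy}+L_{uy_h}S)W(A\mathbf z)\,ds$. Its far terms are compact, because $v\mapsto z$ is compact into $L^2$. By Lemma~\ref{lem:pair} and \eqref{Wbound}, its near terms on level $k$ are controlled by $\gamma^{1/2}$ times the norms of $z_k$, $z_{k+1}$, $z_{k+2}$ in $X^0_{b'_k+\alpha}$. These three maps are compact, with the exception of $z_{k+2}$ when $(k+3)\alpha\le1$. In that case $b_{k+2}=b_k+\alpha$, and \eqref{lead} shows that
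\[
v\mapsto(f_{y_h})_{k+1}z_{k+2}-\mathsf A_{k+1}\mathsf B_{k+2}Wv_{k+2}
\]
is compact into $X^0_{b'_k+\alpha}$. Replacing $s^{1-e_k}(L_{uy_h})_k$ by $\mathsf Q_k$ in the remaining term also costs a compact form. Indeed, the difference of the coefficients lies in $s^\alpha\M$, and $Wv_{k+2}$ is compact into $X^0_{b_{k+2}+\eps}$. What is left is $\Theta_k^2$.

(b) The form $\Pi'$ is bounded by \eqref{far} and Lemma~\ref{lem:pair}. In the near terms, replace the coefficients by their limits at $s=0$. The errors have the two forms
\[
\int s^{e_k+\nu_k-1}v_k\cdot mW(m'v_j)\,ds,\qquad \int s^{e_k-1}v_k\cdot mW(s^\alpha m'v_j)\,ds,
\]
where $j\in\{k,k+1\}$ and $m,m'\in\M$, with $m$ constant in the second. In the first, pair $X^-_{e_k+\nu_k-b_j-\eps}$ with $X^+_{b_j+\eps}$. This is allowed because $b_j-b_k\le\nu_k/2$ gives $e_k+\nu_k-b_j-\eps\ge a_k$. In the second, use Lemma~\ref{lem:pair}, \eqref{Wbound} and $b'_k+2\alpha\ge a_j+\eps$.

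(c) The forms that are not exceptional are bounded by \eqref{Wbound}, \eqref{steps} and Lemma~\ref{lem:pair}. Now use (a) and (b).
\end{proof}

\subsection*{Necessary and sufficient conditions.}

\begin{definition}\label{def:bs}
Let $\Sigma\subset[0,T]$ be a nonempty finite union of closed intervals of positive length. We call $\bar u$ a \emph{bang--singular extremal} with singular set $\Sigma$ if the following hold.
\begin{itemize}
\item[(S1)] Almost everywhere on $\Sigma$, we have $L_u=0$ and $\bar u\in\operatorname{int}U$.
\item[(S2)] For each $\delta>0$ there is $c_\delta>0$ such that $L_u(s)\cdot(u-\bar u(s))\ge c_\delta\rho(s)|u-\bar u(s)|$ for all $u\in U$ and almost all $s\notin\Sigma_\delta$.
\item[(S3)] The boundary points of $\Sigma$ in $(0,T)$ are distinct modulo $h$ from one another and from $0$ and $T$. If $kh\in\Sigma$, $k<N$ and $(k+1)\alpha<1$, then $(k+1)h\in\Sigma$.
\end{itemize}
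\end{definition}

When $\Sigma=[0,T]$, which is the case considered in \cite{GM}, conditions (S2) and (S3) are empty. From now on $\bar u$ is a bang--singular extremal.

\emph{The equalities.} We denote the following three conditions together by (G).
\begin{itemize}
\item[(G1)] If $0\in\Sigma$, then $\mathsf P_0\mathsf B_0$ is symmetric.
\item[(G2)] If $kh\in\Sigma$, $k<N$ and $(k+1)\alpha<1$, then $\mathsf Q_k\mathsf B_{k+1}=0$.
\item[(G3)] If $0\in\Sigma$, $N\ge2$ and $3\alpha\le1$, then $\mathsf Q_0\mathsf A_1\mathsf B_2=0$.
\end{itemize}
For $\beta>\alpha$, (G1) says that $\nabla\Phi$ annihilates the Lie brackets, taken in $y$, of the controlled vector fields at the final time.

\emph{The Legendre form.} For $0<s<h$, take vectors $\xi_k\in\mathbb C^r$ that vanish unless $kh+s\in\Sigma$. Put
\[
\mathsf L(s;\xi)=\Re\Big(e^{i\pi\alpha/2}\sum_k\bar\xi_k\cdot\big[L_{uy}(kh+s)B(kh+s)\xi_k+L_{uy_h}(kh+s)B(kh+h+s)\xi_{k+1}\big]\Big).
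\]
For a single real $\xi_k$, the inequality $\mathsf L\ge0$ is the familiar condition $\Delta_vH_y\,\Delta_vf\le0$.

\emph{The echo form.} Take vectors $\xi_k^\pm\in\mathbb C^r$. The vector $\xi_k^+$ vanishes unless a right neighbourhood of $kh$ lies in $\Sigma$, and $\xi_k^-$ vanishes unless a left neighbourhood does. For $\omega\ne0$ put
\[
w_k^+=m_{b_k}\mathsf B_k\xi_k^+,\qquad w_k^-=\mathsf B_k\big(\overline{m_{b_*}}\,\xi_k^-+\vartheta_k\xi_k^+\big),
\]
where $\vartheta_k=\pi^{-1}\sin(\pi\alpha)\,|\Gamma(b_*+i\omega)|^2$ if $e_k=1$, and $\vartheta_k=0$ otherwise. Then define
\begin{align*}
\mathsf E(\omega;\xi)={}&\Re\sum_k\overline{\xi_k^+}\cdot\big(\mathsf P_kw_k^++\mathsf Q_kw_{k+1}^+\big)
+\Re\sum_k\overline{\xi_k^-}\cdot\big(\mathsf P_k^-w_k^-+\mathsf Q_k^-w_{k+1}^-\big)\\
&+\Re\sum_{(k+3)\alpha\le1}m_{b_k}\,\overline{\xi_k^+}\cdot\mathsf Q_k\mathsf A_{k+1}w_{k+2}^+
+\frac12\sum_{(k+2)\alpha\le1}\overline{w_{k+1}^+}\cdot\mathsf R_kw_{k+1}^+ .
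\end{align*}
Under (G), this form is $O((1+|\omega|)^{-\alpha})$ uniformly in $\omega\ne0$.

\emph{The terminal matrix.} Put $\mathsf T=\mathsf B_0^{\top}\Phi''\,\mathsf B_0+\Gamma(\alpha)\mathsf P_0\mathsf B_0$.

Suppose (G) holds. By \eqref{level0}, each exceptional form $\Theta^j_k$ with $kh\in\Sigma$ is bounded or zero. Choose $\delta_0\in(0,h)$ so that $(kh,kh+\delta_0)$ misses $\Sigma_{\delta_0}$ whenever $kh\notin\Sigma$ and $k\le N$. Let $\Delta(v)$ be the sum of the parts over $(0,\delta_0)$ of the exceptional forms with $kh\notin\Sigma$. Their parts over $(\delta_0,h)$ are bounded. Hence
\begin{equation}\label{Delta}
\Omega-\Delta\ \text{ is bounded},\qquad |\Delta(v)|\le C\max_j\|Wv_j\|_\infty\int_{[0,T]\setminus\Sigma_{\delta_0}}\rho|v|\,ds .
\end{equation}
In particular, $\Omega$ extends continuously to $\V_{\Sigma_{\delta_0}}$.

\begin{definition}
Under (G), a point $\theta\in(0,T]$ is \emph{conjugate} if the symmetric bilinear form of $\Omega$ has a nontrivial kernel on $\V_{\Sigma\cap[0,\theta]}$.
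\end{definition}

Thus $\theta$ is conjugate when the accessory problem, started with zero history at time $T-\theta$, has a nonzero stationary point.

The next lemma identifies $\mathsf L$, $\mathsf E$ and $\mathsf T$ as local parts of $\Omega$.

\begin{lemma}\label{lem:loc}
Assume (G). Let $0\le s_0<h$, and let $v$ be bounded and supported within distance $\delta$ of $\Sigma\cap(s_0+h\mathbb Z)$. Below, $o(1)\to0$ as $\delta\to0$, uniformly in $v$.
\begin{enumerate}
\item[(a)] If $s_0>0$, then $\gamma(v)\simeq\sum_k\gamma_1(v_k)$, locally uniformly in $s_0$, and
\[
\Omega(v)=\frac1\pi\int_0^\infty\omega^{-\alpha}\,\mathsf L\big(s_0;(\widehat{v_k}(\omega))_k\big)\,d\omega+o(1)\gamma(v).
\]
\item[(b)] If $s_0=0$, put $v_k^\pm(s)=v(kh\pm s)1_{(0,\delta)}(s)$, $V_k^+=(v_k^+)^{[a_k]}$ and $V_k^-=(v_k^-)^{[a_*]}$. Then $\gamma(v)\simeq|\zeta|^2+\sum\|V_k^\pm\|^2_{H^{-\alpha/2}}$, and
\[
\Omega(v)=\frac1{2\pi}\int\mathsf E(\omega;\widehat V(\omega))\,d\omega+o(1)\gamma(v)+O(|\zeta|^2).
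\]
\item[(c)] If $0\in\Sigma$, then $\Omega((\zeta,0))=\frac12\zeta\cdot\mathsf T\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equivalences of norms follow from Lemmas~\ref{lem:sob}(a),(b) and \ref{lem:rep}(c). We use three observations.

First, by Lemma~\ref{lem:sob}(c), every weak limit of a bounded sequence whose supports shrink to a finite set has the form $(\zeta,0)$. Moreover $\zeta=0$ if the supports stay away from $0$. So a compact form contributes $o(1)\gamma+O(|\zeta|^2)$, and only $o(1)\gamma$ in case (a).

Second, the terms of $\Pi$ in which $W$ is evaluated at a fixed positive distance from the support of its argument are compact, by Lemmas~\ref{lem:sob}(d) and \ref{lem:pair}. If the argument of $W$ in $\Theta_k^2$ or $\Theta_k^3$ is supported away from $s=0$, the corresponding term is also compact. Indeed, $Wv_j$ is then compact into every $X_c^0$ with $c>0$.

Third, on an interval of length $O(\delta)$, a $C^\alpha$ coefficient differs from a constant by $O(\delta^{\alpha/4})$ in $C^{3\alpha/4}$. It can therefore be frozen in the pairing of $H^{-\alpha/2}$ with $H^{\alpha/2}$, with error $o(1)\gamma$.

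(a) By Lemma~\ref{lem:str}(a) and these observations, only the near terms of $\Pi$ remain, with coefficients frozen at $s_0$. The multiplier of $W$ is $e^{i\pi\alpha/2}\omega^{-\alpha}$ for $\omega>0$, and Plancherel's theorem gives the formula.

(b) The terms that involve only the functions $v_k^+$ are $\sum_{j,k}\Theta_k^j$, evaluated on these functions. The error is $O(\delta^\eps)\gamma$ plus a compact form, by Lemmas~\ref{lem:str} and \ref{lem:X}(b).

The value of $Wg$ at a point depends only on $g$ to the right of that point. So the only other terms that are not compact are, after freezing,
\begin{equation}\label{minus}
\sum_k\int_0^\infty v_k^-\cdot\big[\mathsf P_k^-\mathsf B_k(Iv_k^-+Zv_k^+)+\mathsf Q_k^-\mathsf B_{k+1}(Iv_{k+1}^-+Zv_{k+1}^+)\big]ds,
\end{equation}
where $(Zg)(s)=\Gamma(\alpha)^{-1}\int_0^\infty(s+\sigma)^{\alpha-1}g(\sigma)\,d\sigma$. If $e_j<1$, then $\|v_j^+\|_{X^-_{a_*}}\le C\delta^{a_*-a_j}\gamma^{1/2}$, so the terms containing $Zv_j^+$ are $o(1)\gamma$.

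The maps $g^{[a_*]}\mapsto(Ig)^{[b_*]}$ and $g^{[a_*]}\mapsto(Zg)^{[b_*]}$ are convolutions with integrable kernels. The beta integral gives their multipliers:
\[
\frac{\Gamma(b_*-i\omega)}{\Gamma(a_*-i\omega)}\qquad\text{and}\qquad\frac{|\Gamma(b_*+i\omega)|^2}{\Gamma(\alpha)\Gamma(1-\alpha)} .
\]
Apply Plancherel's theorem, Lemma~\ref{lem:rep} and (G) to the forms $\Theta_k^j$ and to \eqref{minus}. The result is the integral of $\mathsf E$. The first term of \eqref{level0} is compact and goes into the error.

(c) Along the sequence \eqref{layer}, $\|v_0\|_{X^-_\alpha}\to0$. By Lemma~\ref{lem:lin}, $z\to0$ in $X^+_\eps$, and so $W(A\mathbf z)\to0$ in $X^+_{-\eps}$. It follows that $z(0)\to\mathsf B_0\zeta$ and $\Omega-\Pi\to\frac12\Phi''[\mathsf B_0\zeta,\mathsf B_0\zeta]$. By Lemma~\ref{lem:str}(b) and \eqref{level0}, $\Pi\to\frac12\Gamma(\alpha)\,\zeta\cdot\mathsf P_0\mathsf B_0\zeta$.
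\end{proof}

The strict forms of our conditions are as follows.
\begin{itemize}
\item[(L)] For every $s\in(0,h)$, the form $\mathsf L(s;\cdot)$ is positive definite.
\item[(E)] For some $c>0$, we have $\mathsf E(\omega;\xi)\ge c(1+|\omega|)^{-\alpha}|\xi|^2$ for all $\omega\ne0$ and all $\xi$.
\item[(T)] If $0\in\Sigma$, then $\mathsf T$ is positive definite.
\item[(J)] There is no conjugate point in $(0,T]$.
\end{itemize}

\begin{lemma}\label{lem:leg}
Assume (G), (L) and (E). There are $c>0$ and $\delta_1\in(0,\delta_0]$ such that $\Omega(v^l)\ge c\gamma(v^l)+o(1)$ for every weakly null sequence $v^l$ in $\V_{\Sigma_{\delta_1}}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}, each point $s_0$ of the circle $\R/h\mathbb Z$ has a neighbourhood on which $\Omega\ge c\gamma-C|\zeta|^2$. More precisely, this holds for $v$ supported in those translates of the neighbourhood whose centres $s_0+kh$ lie in $\Sigma$. We shrink the neighbourhood so that the closures of its other translates miss $\Sigma$.

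Choose a finite subcover, and smooth $h$-periodic functions $\chi_j$ subordinate to it with $\sum\chi_j^2=1$. They are multipliers of $\V$, by Lemmas~\ref{lem:X}(a) and \ref{lem:pair}. For small $\delta_1$, the local inequality applies to $\chi_jv$ whenever $v$ is supported in $\Sigma_{\delta_1}$. Since $v=\sum\chi_j(\chi_jv)$, we get
\begin{equation}\label{sumloc}
\sum_j\Omega(\chi_jv^l)\ge c\sum_j\gamma(\chi_jv^l)+o(1)\ge c'\gamma(v^l)+o(1).
\end{equation}

By density we may take each $v^l$ bounded. Fix $\chi=\chi_j$ and put $d=z[\chi v]-\chi z[v]$. Since $\chi$ commutes with $S$,
\[
d=d^0+W(A\mathbf d),\qquad d^0=W(\chi g)-\chi Wg,\qquad g=Bv+A\mathbf z[v].
\]
By Lemma~\ref{lem:sob}(b),(d), the map $v\mapsto d^0$ is compact into $C^\alpha$. Lemma~\ref{lem:lin}, applied to $d-d^0$, gives $\|d\|_*\le C\|d^0\|_{C^\alpha}$. By \eqref{cont},
\[
\Omega(\chi_jv^l)=\mathcal B(\chi_jv^l,\chi_jz[v^l])+o(1).
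\]
The sum over $j$ of these values of $\mathcal B$ is exactly $\Omega(v^l)$. Now use \eqref{sumloc}.
\end{proof}

We call $\bar u$ a \emph{weak local minimizer} if $J(u)\ge J(\bar u)$ for all admissible $u$ with $\|u-\bar u\|_\infty$ small.

\begin{theorem}\label{thm:nec}
Assume (C1)--(C4), and let the bang--singular extremal $\bar u$ be a weak local minimizer. Then (G) holds, $\mathsf L(s;\cdot)\ge0$ for $0<s<h$, and $\mathsf E(\omega;\cdot)\ge0$ for $\omega\ne0$. If $0\in\Sigma$, then $\mathsf T\ge0$.

In particular, if $1\le k\le N$, $(k+1)\alpha\le1$ and $kh\in\Sigma$, then
\begin{equation}\label{hardy}
2\,\frac{\Gamma\big((k+2)\alpha/2\big)}{\Gamma(k\alpha/2)}\;\xi\cdot\mathsf P_k\mathsf B_k\xi+\mathsf B_k\xi\cdot\mathsf R_{k-1}\mathsf B_k\xi\ge0\qquad\text{for all }\xi\in\R^r .
\end{equation}
\end{theorem}

\begin{proof}
For later use, suppose more generally that $J(u)-J(\bar u)\ge c\gamma(u-\bar u)$ for admissible $u$ uniformly close to $\bar u$, where $c\ge0$. Let $v$ be bounded and supported in the part of $\Sigma$ where $\operatorname{dist}(\bar u,\partial U)\ge1/l$. Then $\bar u+\lambda v$ is admissible for small $\lambda$, and $\ell(v)=0$. Lemma~\ref{lem:incr} gives $\Omega(v)\ge c\gamma(v)$. Both forms are continuous under bounded convergence almost everywhere. By (S1), therefore,
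\begin{equation}\label{coer}
\Omega(v)\ge c\gamma(v)\quad\text{for all bounded $v$ supported in }\Sigma .
\end{equation}
By Lemma~\ref{lem:str}(c), the sum of the exceptional forms is at least $-C\gamma$ for these $v$.

\emph{Proof of (G1).} Take only $v_0$ nonzero, with $V_0$ a test function of zero mean. Both $\Theta_0^0$ and $\gamma$ are invariant under translation in $\tau$, so the support can be moved into $\Sigma$. Lemmas~\ref{lem:rep}(b) and \ref{lem:packet} give
\[
\Re\big(m_0(\omega)\,\bar\xi\cdot\mathsf P_0\mathsf B_0\xi\big)\ge-C|\xi|^2\qquad(\omega\ne0).
\]
As $\omega\to0$, we have $m_0(\omega)\sim1/(i\omega\Gamma(\alpha))$. Letting $\omega\to0$ from both sides shows that $\bar\xi\cdot\mathsf P_0\mathsf B_0\xi$ is real for every complex $\xi$. Hence the matrix is symmetric, and $\Theta_0^0$ is bounded.

\emph{Proof of (G2).} Take only $v_k$ and $v_{k+1}$ nonzero, which (S3) allows near $s=0$. Replace them by $v_k(s/\lambda)$ and $\pm\lambda^{a_k-a_{k+1}}v_{k+1}(s/\lambda)$. Then $\gamma$ is multiplied by $\lambda^{2a_k}$, while $\Theta_k^1$ is multiplied by $\pm\lambda^{3a_k-a_{k+1}}$. Since $a_{k+1}>a_k$, letting $\lambda\to0$ gives $\Theta_k^1(v)=0$. Positive scalar profiles times constant vectors now give $\mathsf Q_k\mathsf B_{k+1}=0$.

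\emph{Proof of (G3).} Take only $v_0$ and $v_2$ nonzero, and argue as for (G1). Since $b_2=\alpha$, we obtain
\[
\Re\big(m_0m_\alpha\,\bar\xi_0\cdot\mathsf Q_0\mathsf A_1\mathsf B_2\xi_2\big)\ge-C(|\xi_0|^2+|\xi_2|^2).
\]
The function $m_0m_\alpha$ is unbounded at $\omega=0$, so the matrix vanishes.

\emph{The inequalities.} Let $s_0\in(0,h)$, and suppose first that all points of $\Sigma\cap(s_0+h\mathbb Z)$ are interior to $\Sigma$. The integral in Lemma~\ref{lem:loc}(a) and $\sum\gamma_1(v_k)$ are homogeneous of the same degree under dilations about $s_0$. So \eqref{coer} and Lemma~\ref{lem:packet} give $\mathsf L(s_0;\xi)\ge c\,c'|\xi|^2$, with $c'>0$ locally uniform in $s_0$. Otherwise, by (S3), exactly one of these points is a boundary point. We move $s_0$ slightly to the side on which that point enters $\Sigma$, and pass to the limit.

In Lemma~\ref{lem:loc}(b), take test functions $V_k^\pm$ of zero mean and translate them to $\tau=+\infty$. Then $\zeta\to0$, and the integral does not change. Lemma~\ref{lem:packet} gives $\mathsf E\ge c\,c'(1+|\omega|)^{-\alpha}|\xi|^2$. If $0\in\Sigma$, Lemma~\ref{lem:loc}(c) gives $\zeta\cdot\mathsf T\zeta\ge c\,c'|\zeta|^2$.

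The theorem is the case $c=0$. To obtain \eqref{hardy}, keep only the real component $\xi_k^+=\xi$ in $\mathsf E$ and let $\omega\to0$, noting that $b_k=k\alpha/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (C1)--(C4), and let $\bar u$ be a bang--singular extremal. The following statements are equivalent.
\begin{enumerate}
\item[(i)] \emph{Strong quadratic growth.} There are $c,\delta>0$ such that $J(u)-J(\bar u)\ge c\gamma(u-\bar u)$ for every admissible $u$ whose trajectory satisfies $\|y-\bar y\|_\infty<\delta$.
\item[(ii)] \emph{Weak quadratic growth.} The same inequality holds, for some $c,\delta>0$, for every admissible $u$ with $\|u-\bar u\|_\infty<\delta$.
\item[(iii)] For some $c>0$, we have $\Omega(v)\ge c\gamma(v)$ for all bounded $v$ supported in $\Sigma$.
\item[(iv)] Conditions (G), (L), (E), (T) and (J) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Gronwall's inequality gives (i)$\Rightarrow$(ii). The proof of Theorem~\ref{thm:nec}, with $c>0$, gives (ii)$\Rightarrow$(iii). It also shows that (iii) implies (G), (L), (E) and (T). By density, (iii) extends to $\V_\Sigma$, which excludes conjugate points. It remains to prove (iv)$\Rightarrow$(i).

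\emph{Step 1.} Let closed sets $F_l\subset\Sigma_{\delta_1}$ decrease to $F$, and suppose $\Omega$ is positive definite on $\V_F$. We claim that $\Omega$ is coercive on $\V_{F_l}$ for large $l$.

If not, there are unit vectors $v^l\in\V_{F_l}$ with $\Omega(v^l)\le1/l$. A subsequence converges weakly to some $v\in\V_F$. By Lemma~\ref{lem:leg},
\[
\Omega(v^l)=\Omega(v)+\Omega(v^l-v)+o(1)\ge\Omega(v)+c\gamma(v^l-v)+o(1).
\]
Hence $v=0$ and $\gamma(v^l)\to0$, a contradiction.

\emph{Step 2.} Consider the set of $\theta\in[0,T]$ for which $\Omega$ is positive definite on $\V_{\Sigma\cap[0,\theta]}$. It is an interval, and it contains $0$ by (T) and Lemma~\ref{lem:loc}(c). By Step 1 it is open in $[0,T]$. Let $\theta^*>0$ be its supremum.

The union of the spaces with $\theta<\theta^*$ is dense in $\V_{\Sigma\cap[0,\theta^*]}$, so $\Omega\ge0$ on that space. A null vector of a nonnegative form lies in its kernel. By (J), $\Omega$ is therefore positive definite there, and so $\theta^*=T$. Applying Step 1 once more, we find $c>0$ and $\delta\le\delta_1$ such that
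\begin{equation}\label{nbhd}
\Omega\ge c\gamma\quad\text{on }\V_{\Sigma_\delta}.
\end{equation}

\emph{Step 3.} Suppose (i) fails. Then there are admissible $u^l=\bar u+v^l$ with
\[
\|x^l\|_\infty\to0,\qquad J(u^l)-J(\bar u)<\gamma(v^l)/l .
\]
By (S1) and (S2), $\ell(v^l)\ge0$. By \eqref{incr}, $\ell(v^l)\to0$. So every weak$^*$ limit point $v$ of $v^l$ in $L^\infty$ vanishes outside $\Sigma$.

Since $x^l=W(Bv^l+\tilde A^l\mathbf x^l)$ with $\tilde A^l$ uniformly bounded, we also have $W(Bv)=0$. Hence $z[v]=0$ and $\Omega(v)=0$, and \eqref{nbhd} gives $v=0$. Thus $v^l\to0$ weakly$^*$. Because $W$ is compact from $L^\infty$ to the continuous functions, $Wv^l_j\to0$ uniformly and $\gamma(v^l)\to0$.

Drop the index $l$. Write $v=v'+v''$ with $v'=v1_{\Sigma_\delta}$, and put $\lambda=\int\rho|v''|\,ds$. By (S2), $\ell(v)\ge c_\delta\lambda$. Since $v''\to0$ weakly$^*$,
\[
\gamma(v'')\le\lambda\max_j\|Wv''_j\|_\infty=o(1)\lambda .
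\]
By \eqref{Delta}, $\Delta(v)=o(1)\lambda$ and $\Delta(v')=0$. The form $\Omega-\Delta$ is bounded, so \eqref{nbhd} gives
\[
(\Omega-\Delta)(v)\ge c\gamma(v')-C\gamma(v')^{1/2}\gamma(v'')^{1/2}-C\gamma(v'')\ge\frac c4\gamma(v)-C'\gamma(v'').
\]
Lemma~\ref{lem:incr} now yields
\[
J(u)-J(\bar u)\ge(c_\delta-o(1))\lambda+\Big(\frac c4-o(1)\Big)\gamma(v).
\]
This contradicts the choice of the sequence.
\end{proof}

The energy $\gamma$ is the strongest possible measure of growth when $\Sigma=[0,T]$. Indeed, at any weak local minimizer (G) holds, so $\Omega$ is bounded, and Lemma~\ref{lem:incr} gives $J(u)-J(\bar u)\le C\gamma(u-\bar u)$ for all admissible $u$.

Condition (E) simplifies unless $\alpha$ is the reciprocal of an integer. We will use the identity
\[
\frac{\Gamma(z+\alpha)}{\Gamma(z)}=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1(1-x^z)\,x^{\alpha-1}(1-x)^{-1-\alpha}dx\qquad(\Re z>0),
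\]
which follows by analytic continuation of the beta integral. It shows that
\begin{equation}\label{min}
\min_\omega\Re\frac1{m_b(\omega)}=\frac{\Gamma(b+\alpha)}{\Gamma(b)}\qquad(b>0).
\end{equation}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, assume (G) and $1/\alpha\notin\mathbb N$. Then (E) holds if and only if
\begin{enumerate}
\item[(a)] $\mathsf L(h-0;\cdot)$ is positive definite, and
\item[(b)] the inequality in (E) holds for vectors whose only nonzero components are $\xi_k^+$ with $(k+1)\alpha<1$.
\end{enumerate}
For $\alpha>1/2$, (b) says that $\mathsf P_0\mathsf B_0$ is positive definite if $0\in\Sigma$. For $r=1$ and $\alpha>1/4$, (b) says the following, for every $k\le N$ with $kh\in\Sigma$ and $(k+1)\alpha<1$: $\mathsf P_k\mathsf B_k>0$, and \eqref{hardy} is strict for $\xi\ne0$ if $k\ge1$.
\end{corollary}

\begin{proof}
By (G2) and $1/\alpha\notin\mathbb N$, the form $\mathsf E$ is the sum of a form in the components listed in (b) and a form in the remaining components.

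For $e_k=1$, Lemma~\ref{lem:adj} gives $\mathsf P_k=\mathsf P_k^-$ and $\mathsf Q_k=\mathsf Q_k^-$. Join $v_k^-(-\cdot)$ and $1_{e_k=1}v_k^+$ into one function on the line. The second form is then the symbol of the constant-coefficient form of Lemma~\ref{lem:loc}(a), with coefficients $\mathsf L(h-0;\cdot)$, applied to the joined functions. If (a) holds, this form is coercive by Lemmas~\ref{lem:sob}(a) and \ref{lem:rep}(c). Conversely, take $v_k^+=0$ and use invariance under translations and dilations to obtain (a). Lemma~\ref{lem:packet} and Plancherel's theorem pass between forms and symbols.

For $\alpha>1/4$, the first form is block diagonal, by (G). Its block $k=0$ is $\Re m_0\,\bar\xi\cdot\mathsf P_0\mathsf B_0\xi$. For $r=1$ and $k\ge1$, its block is
\[
|m_{b_k}|^2\Big(\mathsf P_k\mathsf B_k\,\Re\frac1{m_{b_k}}+\frac12\mathsf B_k\cdot\mathsf R_{k-1}\mathsf B_k\Big)|\xi|^2 .
\]
Let $\omega\to\infty$ and use \eqref{min}.
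\end{proof}

In the examples the data are written in the original time $t$. In each of them $\varphi=0$, $\Phi=0$, $U$ is the closed unit ball, and $\bar u=0$ is singular on the whole interval.

\begin{example}[Goh's equality at the final time]
Let $T\le h$, $\beta=\alpha$, $n=r=2$, and
\[
{}^cD^\alpha_{0+}y=u,\qquad f_0=u\cdot My,\qquad M=\begin{pmatrix}1&\mu\\-\mu&1\end{pmatrix}.
\]
Then $p=0$ and $L_{uy}B=s^{\alpha-1}M/\Gamma(\alpha)$. The spike condition $\Delta_vH_y\,\Delta_vf=-|v|^2\le0$ holds for every $\mu$. The stronger condition (L) holds for $|\mu|<\cot(\pi\alpha/2)$. But (G1) fails for every $\mu\ne0$, so $\bar u$ is not even a weak local minimizer, however small $\mu$ and $T$ are. For $\mu=0$ it is a global minimizer.
\end{example}

\begin{example}[A sharp threshold at the first echo]
Let $\alpha<1/2$, $h<T\le2h$, $\beta=\alpha$, $r=1$, $y=(y^{(1)},y^{(2)})$, and
\[
{}^cD^\alpha_{0+}y^{(1)}=u,\qquad {}^cD^\alpha_{0+}y^{(2)}=uy^{(1)},\qquad
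f_0=uy^{(1)}+y^{(2)}(t-h)-\mu\,y^{(1)}(t-h)^2 .
\]
Here $p=(0,(s-h)_+^{2\alpha-1}/\Gamma(2\alpha))$. Conditions (G), (L) and (T) hold for every $\mu$. We have $\mathsf P_1\mathsf B_1=1/\Gamma(2\alpha)$ and $\mathsf B_1\cdot\mathsf R_0\mathsf B_1=-2\mu/\Gamma(\alpha)$. So \eqref{hardy} reads
\[
\mu\le\mu^*:=\frac{\Gamma(\alpha)\,\Gamma(3\alpha/2)}{\Gamma(2\alpha)\,\Gamma(\alpha/2)} .
\]
For $\mu>\mu^*$, the control $\bar u$ is not a weak local minimizer. On the other hand, with $v=u$, Lemma~\ref{lem:rep} gives
\[
J(u)=\frac{\gamma_\alpha(v)}{\Gamma(\alpha)}+\frac1{2\pi}\int|m_{\alpha/2}|^2\Big(\frac1{\Gamma(2\alpha)}\Re\frac1{m_{\alpha/2}}-\frac\mu{\Gamma(\alpha)}\Big)|\widehat V_1|^2d\omega .
\]
By \eqref{min}, $\bar u$ is a global minimizer for $\mu\le\mu^*$. Thus the constant in \eqref{hardy} is sharp in this case.

For $\mu<\mu^*$, the integral is at least $c\gamma_{2\alpha}(v_1)$. Also $\gamma_\alpha(v_0)\le2\gamma_\alpha(v)+C\gamma_{2\alpha}(v_1)$, so (iii) holds. Now add to $f$ and $f_0$ any terms that respect (C1) and vanish at $(y,y_h,u)=0$ together with their first two derivatives. By Theorem~\ref{thm:main}, $\bar u$ remains a strict strong local minimizer.
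\end{example}

\begin{example}[The form of the delayed term]
Condition (L) does not imply the inequality
\[
(T-t)^{\alpha-1}\Delta_vH_y(t)\Delta_vf(t)+(T-t-h)^{\alpha-1}\Delta_vH_{y_h}(t+h)\Delta_vf(t)\le0
\]
stated in \cite[Theorem 4.2]{GM}. There is no conflict with Theorem~\ref{thm:main}, because that inequality is not necessary as stated: a spike at $t$ leaves the control at $t+h$ unchanged.

Take $T=2h$, $\beta=1$, $r=1$, and a smooth function $\chi$ supported in $(h,2h)$ with $\chi(3h/2)=1$. Put $K=1/\cos(\pi\alpha/2)$ and
\[
{}^cD^\alpha_{0+}y^{(1)}=u,\qquad {}^cD^\alpha_{0+}y^{(2)}=\chi u,\qquad
f_0=uy^{(1)}+K^2\chi u\,y^{(2)}-2\chi u\,y^{(1)}(t-h).
\]
The data may be cut off outside a bounded set containing all trajectories. Plancherel's theorem gives
\[
J(u)\ge\gamma_1(u)+K^2\gamma_1(\chi u)-2K\gamma_1(u)^{1/2}\gamma_1(\chi u)^{1/2}\ge0,
\]
so $\bar u$ is optimal. Yet for $t<h$, the left side of the inequality above equals $\Gamma(\alpha)(2\chi(t+h)-1)v^2$. This is positive near $t=h/2$ for $v\ne0$.
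\end{example}

\section{Conclusion}

Under (C1)--(C4), we have characterized quadratic growth in the energy $\gamma$ at the singular and bang--singular extremals of Definition~\ref{def:bs}. Weak and strong growth coincide. They are decided by a Legendre condition, a Jacobi condition, and explicit matrix conditions at the final time and its echoes. The last group cannot be replaced by the Legendre condition on the singular arcs, as the first two examples show.

The results do not cover dynamics that are nonlinear in the control, endpoint constraints, isolated zeros of the switching function, or orders $\alpha<\beta<\min\{2\alpha,1\}$. When the Legendre form or the echo form is only semidefinite, $\bar u$ may still be a minimizer with slower growth. Characterizing that case would require conditions of higher order.

\end{document}
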